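# Unbounded integrality gaps for distance-variable relaxations of the quadratic assignment problem on square grids

Claude

*Autonomous unpublished manuscript*

**Abstract** Gueye and Michelon obtained strong numerical bounds for the quadratic assignment problem (QAP) on grids from a formulation with $O(n^2)$ assignment and distance variables. We show that this approach has an unbounded integrality gap, even after extensive strengthening. Our relaxation contains the cut cone, all eigenvector cuts, the rank and star inequalities of every size, and every valid inequality on at most $n^{1-\varepsilon}$ entities, for any fixed $0<\varepsilon<1$. On square grids whose side is a power of two, its gap is $\Omega(\sqrt{\log n/\log\log n})$, already for planar flows of treewidth two. For a second family of instances, with 0–1 flows, branch-and-bound on the assignment variables needs more than $2^{n^{1-\varepsilon}-1}$ nodes before this relaxation certifies a constant fraction of the optimum. On both families, the polynomial-size level-3 reformulation linearization bound exceeds the distance-variable bound by a factor $\Omega(\sqrt{\log n/\log\log n})$.

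**Keywords** quadratic assignment problem, distance variables, integrality gap, cut cone, branch-and-bound.

## 1 Introduction

In the quadratic assignment problem of Koopmans and Beckmann [11], $n$ entities with pairwise flows $f_{ij}$ are placed on $n$ locations with pairwise distances $d_{kl}$. We consider symmetric nonnegative flows, no linear costs, and the Manhattan distances of a square grid. The optimal value is

$$QAP(f)=\min_\pi\sum_{i<j}f_{ij}\,d_{\pi(i)\pi(j)},$$

where $\pi$ ranges over the bijections from entities to locations. This case is also known as minimum two-dimensional arrangement.

Many lower bounds for the QAP use products of assignment variables. They include the reformulation linearization technique (RLT) [1, 10] and the semidefinite bounds [21, 22]. All of these need at least of order $n^4$ variables.

Gueye and Michelon [7] use one variable $D_{ij}$ for the distance between each pair of entities, following the work of Caprara, Letchford and Salazar-González [4] on linear arrangement. They add row-sum equations, inequalities on two and three entities, and eigenvector cuts derived from a theorem of Mittelmann and Peng [16]. The resulting model improved several of the best known bounds for QAPLIB instances. They point to two ways of going further: rank inequalities on larger sets of entities, and branch-and-bound.

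Less is known about the worst case. Spreading metrics and tree embeddings [5, 6] give an $O(\log n)$ approximation on square grids; see Rotter and Vygen [20]. On a line, with planar flows, metric and spreading constraints alone have gap $O(\log\log n)$ [19]. The familiar gaps of metric relaxations come from sparsest cut, both for linear programs [15] and for semidefinite programs [18]. They rely on metrics far from the cut cone, and sparsest cut has no gap once that cone is imposed. Gupta and Sidiropoulos [9] prove gaps on grids, but for instances in which some positions are prescribed. One could therefore hope that the cut cone, together with enough rank and local inequalities, determines $QAP(f)$ up to a constant factor.

We show that it does not. We impose the cut cone, all rank and star inequalities, and all valid inequalities on at most $t$ entities. When the side of the grid is a power of two and $n/t$ is large, the gap is still

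$$\Omega\Big(\sqrt{\log(n/t)\big/\log\log(n/t)}\Big),$$

and this holds for planar flows of treewidth two. For suitable 0–1 flows, the same gap remains at every branch-and-bound node of depth at most $t$. In both cases the larger value is certified by the level-3 RLT. Thus joint distributions on four entities can be unboundedly stronger than all distance inequalities on $n^{1-\varepsilon}$ entities.

Our instances are built on recursive diamond graphs. Laakso [12] and Newman and Rabinovich [17] showed that graphs of this kind embed poorly in Euclidean space. Brinkman and Charikar [3] and Lee and Naor [13] used them against dimension reduction in $\ell_1$, and Lee and Raghavendra [14] used versions with many parallel paths. From this literature we take the convexity argument that accumulates a loss over scales. We also use a recursive random cut in the manner of Gupta, Newman, Rabinovich and Sinclair [8].

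Those distortion bounds assume that no distance is contracted, whereas an assignment only has to be injective. We force separation through the capacity of the grid, by attaching many entities with small flows. We then construct a cheap fractional point that satisfies all the constraints exactly.

Section 2 defines the relaxation and states the results. Section 3 describes the flows, and Section 4 bounds their optimal value from below. Sections 5 and 6 construct the fractional point. Section 7 completes the proofs. Two estimates are proved in the appendices.

## 2 A relaxation with $O(n^2)$ variables

Let $n=s^2$. The locations, or *cells*, are the points of $\{0,\dots,s-1\}^2$, and $d_{kl}=\|k-l\|_1$. An *assignment* is a bijection $\pi=(\pi_1,\pi_2)$ from entities to cells. It defines the point $(x,D)$ with $x_{ik}=\mathbf 1[\pi(i)=k]$ and $D_{ij}=d_{\pi(i)\pi(j)}$. We write $f\cdot D=\sum_{i<j}f_{ij}D_{ij}$.

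For an integer $t\ge3$, let $\mathcal R_t$ be the set of points $(x,D)$ with the following properties.

**(R1)** There are two random assignments $\pi,\pi'$ such that, for all $i,j,k$,
$$\Pr[\pi(i)=k]=\Pr[\pi'(i)=k]=x_{ik},\qquad D_{ij}=\mathbb E|\pi_1(i)-\pi_1(j)|+\mathbb E|\pi'_2(i)-\pi'_2(j)|.$$

**(R2)** For every set $S$ of at most $t$ entities, there is a random assignment $\pi^S$ with $\Pr[\pi^S(i)=k]=x_{ik}$ and $\mathbb E\,d_{\pi^S(i)\pi^S(j)}=D_{ij}$ for all $i,j\in S$ and all $k$.

**(R3)** For every set $S$ of entities and every $i\in S$, each of the sums $\sum_{j,j'\in S}D_{jj'}$ and $\sum_{j\in S}D_{ij}$ is at least its minimum over all assignments.

Condition (R1) describes the horizontal and the vertical distances exactly, one direction at a time. Condition (R2) imposes every valid linear inequality involving at most $t$ entities. Condition (R3) consists of the *rank* and *star* inequalities. Let $V(\mathcal R_t)$ be the minimum of $f\cdot D$ over $\mathcal R_t$.

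**Lemma 1** *Condition (R1) implies the assignment equations and the equations*
$$\sum_jD_{ij}=\sum_k x_{ik}\sum_l d_{kl}.\tag{1}$$
*It also implies that $D$ is in the cut cone and that $(s-1)ee^T-D\succeq0$, where $e$ is the all-ones vector.*

*Proof.* For any assignment, $\sum_j|\pi_1(i)-\pi_1(j)|=\sum_l|\pi_1(i)-l_1|$, and likewise vertically. This gives (1). The matrix $D$ is the expectation of a sum of $2(s-1)$ cut matrices, one for each gap between consecutive rows or columns. Each cut matrix equals $(ee^T-\sigma\sigma^T)/2$ for a sign vector $\sigma$. □

Hence $\mathcal R_t$ satisfies all the constraints of the model $(MIP^{++})$ of [7], apart from integrality, and all its eigenvector cuts.

Let $V(RLT_3)\le QAP(f)$ be the level-3 RLT bound [10]. We use the following parts of its definition. A feasible solution gives a distribution on the injective placements of each set of at most four entities. These distributions agree on common subsets. Conditionally on the cells of any two entities, the expected occupancy of each cell is one. The objective is the sum of the flows times the expected distances.

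**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $s$ be a power of two, $n=s^2$, $3\le t\le n/C$, and*
$$\gamma=c\,\sqrt{\log(n/t)\big/\log\log(n/t)}.$$
*There is a nonzero flow matrix, with integer entries in $[0,n]$ and a planar support of treewidth two, such that*
$$QAP(f)\ \ge\ V(RLT_3)\ \ge\ \gamma\,V(\mathcal R_t).$$

We use the following model of branch-and-bound. A node is a set of assignments, and the root contains all of them. A branching partitions a node into at least two nonempty children, each obtained by restricting the cell of one entity. This includes branching on a variable $x_{ik}$, on all the cells of an entity, and on all the entities for a cell. The bound of a node is the minimum of $f\cdot D$ over $\mathcal R_t$, with the random assignments in (R1) and (R2) required to belong to the node.

**Theorem 2** *Under the hypotheses of Theorem 1, there is a nonzero 0–1 flow matrix for which every node of depth at most $t$ has bound at most $V(RLT_3)/\gamma$. Consequently, a branch-and-bound tree that certifies a larger lower bound has more than $2^t$ terminal nodes.*

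## 3 The flow matrices

For a power of two $K$, put
$$h=b=K^2,\qquad p=2K^4,\qquad N=(bp)^h.$$
We take the largest $K$ with $N^{10}\le n/t$. Since $\log N=K^2\log(2K^6)$,
$$K=\Omega\Big(\sqrt{\log(n/t)\big/\log\log(n/t)}\Big).\tag{2}$$
By choosing $C$ large, we may assume that $K$ is large. The notation $o(\cdot)$ refers to $K\to\infty$ and is uniform in all other data. Set
$$q=N^2,\qquad \tau=s/q,\qquad L_r=\tau p^{h+1-r}\quad(1\le r\le h+1).$$
These numbers are powers of two, and
$$\tau\ge N^3,\qquad t\le\tau^2/N^6.\tag{3}$$

A *diamond of level $h+1$* is a single edge, directed from a source to a sink. For $r\le h$, a *diamond of level $r$* consists of $b$ parallel *strands* between a source and a sink. Each strand is a series of $p$ diamonds of level $r+1$, and its *midpoint* is the vertex reached after the first $p/2$ of them.

The *skeleton* is one diamond of level 1. It contains $(bp)^{r-1}$ diamonds of level $r$. It has $N$ edges, at most $N$ vertices, and maximum degree $b^h$. The *time* $T(u)$ of a vertex $u$ is $\tau$ times the number of edges on a directed path from the source to $u$. A diamond of level $r$ spans a time interval of length $L_r$.

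To the midpoint of each strand of level $r\le h$ we attach $L_r^2/b$ new vertices, the *leaves of level $r$*. A leaf has the time of its midpoint. A diamond of level $r$ thus carries $L_r^2$ leaves of its own level. Counting all levels, it carries at most $L_r^2\sum_{i\ge0}(b/p)^i\le2L_r^2$ leaves.

**The thin instance.** Each skeleton vertex and each leaf is an entity. A skeleton edge has flow $b^{-h}$. The edge of a leaf of level $r$ has flow
$$a_r=\frac1{Kb^{r-1}L_r^2}.$$
The support is a series-parallel graph with pendant edges, so it is planar and has treewidth two. Multiplication by $Kb^hL_1^2$ turns the flows into the integers $KL_1^2$ and $b^{h-r+1}p^{2(r-1)}$, all at most $n$.

**The thick instance.** Replace each skeleton vertex by $z=\tau^2/q$ entities, called its *copies*. Replace each skeleton edge by a complete bipartite graph. Join each leaf of level $r$ to $\omega_r=z^2b^ha_r$ copies of its midpoint, as follows. We have
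$$\frac{\omega_r}{z}=\frac{(b/p^2)^{h-r+1}}{qK}\in[q^{-2},1],\qquad z\ge q^2,\qquad L_r^2/b\ge q^2,$$
and all these quantities are powers of two. We can therefore divide the copies of a midpoint into groups of size $\omega_r$ and share its leaves equally among the groups. Each leaf is joined to every copy in its group.

Every edge receives the flow $b^{-h}z^{-2}$. This is a 0–1 matrix up to scaling, and the edges replacing an edge of the thin instance have the same total flow as that edge. A copy has at most $b^hz$ neighboring copies and at most $b^hz$ neighboring leaves. A leaf has at most $z$ neighbors. Hence
$$\sum_jf_{ij}\le 2/z\quad\text{for every entity }i\text{ of the thick instance.}\tag{4}$$

We treat the two instances together, with the unscaled flows. In the thin instance, each skeleton vertex is its own single copy. The entities defined so far are called *active*. There are at most $\tau^2/N$ copies, and the number of active entities is
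$$n_0\le\tau^2/N+2L_1^2\le3\tau^2p^{2h}=o(n/q).\tag{5}$$
The other $n-n_0$ entities have no flow and are called *idle*. The total flow is
$$\sum_{i<j}f_{ij}=p^h+\frac1K\sum_{r=1}^hp^{r-1}\le 2L_1/\tau.\tag{6}$$

## 4 A valid inequality

The leaves of a diamond cannot all fit near its center. So either their edges are long or the strands bend. Bending at every level makes the skeleton edges long.

**Lemma 2** *For both instances, $V(RLT_3)\ge KL_1/68$. In particular, $f\cdot D\ge KL_1/68$ is valid for all assignments.*

*Proof.* Fix a feasible solution of the level-3 RLT, and write $\varphi(i)$ for the random cell of entity $i$. Each pointwise inequality below involves at most four entities, so its expectation is well defined. Whenever a skeleton vertex appears, we also average over an independent uniform choice of one of its copies.

Define the convex functions
$$\eta(a)=\begin{cases}a^2/(2K),&|a|\le K,\\ |a|-K/2,&|a|>K,\end{cases}\qquad H(v)=\eta(v_1)+\eta(v_2).$$
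Then $0\le H(v)\le\|v\|_1$. The *velocity* of a diamond of level $r$, with source $u$ and sink $u'$, is $v=(\varphi(u')-\varphi(u))/L_r$.

Let $\alpha_r$ and $\chi_r$ be the averages of $\mathbb E\|v\|_1$ and $\mathbb EH(v)$ over the diamonds of level $r$. Let $\beta_rL_r$ be the average expected length of an edge incident to a leaf of level $r$. Counting the edges shows that the objective value is
$$L_1(\alpha+\beta),\qquad\text{where }\alpha=\alpha_{h+1},\quad\beta=\frac1K\sum_{r=1}^h\beta_r.\tag{7}$$
The triangle inequality gives $\alpha_r\le\alpha$ for all $r$.

For vertices $u,u'$ in this order on a directed path, put
$$\Psi(u,u')=\big(T(u')-T(u)\big)\,H\!\left(\frac{\varphi(u')-\varphi(u)}{T(u')-T(u)}\right).$$
By convexity, $\Psi(u,u'')\le\Psi(u,u')+\Psi(u',u'')$ for any three vertices in order.

Now fix a diamond of level $r\le h$, with source $u$, sink $u'$, velocity $v$ and center $\bar c=(\varphi(u)+\varphi(u'))/2$. For one of its $b$ midpoints $g$, let $\Delta=2(\varphi(g)-\bar c)/L_r$. The two halves of the strand have velocities $v+\Delta$ and $v-\Delta$. Set
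$$G=\tfrac12\big(H(v+\Delta)+H(v-\Delta)\big)-H(v)\ge0.$$
Summing the three-point inequalities for $\Psi$ along each half shows that the average of $\mathbb EG$, over all strands of level $r$, is at most $\chi_{r+1}-\chi_r$.

For a leaf $y$ adjacent to $g$, we claim that
$$32K\,G+\frac{8\|\varphi(y)-\varphi(g)\|_1}{L_r}+\frac{\|v\|_1}{K-1}\ \ge\ \mathbf 1\big[\|\varphi(y)-\bar c\|_\infty>L_r/4\big].\tag{8}$$
Suppose that the right side is one and that the second and third terms are both less than one. Then $\|\varphi(g)-\bar c\|_\infty>L_r/8$, so $|\Delta_\nu|>1/4$ in some coordinate $\nu$, while $|v_\nu|<K-1$. The function
$$a\mapsto\tfrac12\big(\eta(v_\nu+a)+\eta(v_\nu-a)\big)-\eta(v_\nu)$$
is even and convex, and it equals $1/(32K)$ at $a=1/4$. Thus $G\ge1/(32K)$, which proves (8).

At most $(L_r/2+1)^2\le L_r^2/2$ cells lie within $\ell_\infty$-distance $L_r/4$ of $\bar c$. Given $\varphi(u)$ and $\varphi(u')$, each of them has expected occupancy one. So the right side of (8), averaged over the $L_r^2$ leaves of level $r$ of the diamond, has expectation at least $1/2$. In the thick instance we take for $g$ a uniform neighbor of $y$; this is a uniform copy of a uniform midpoint. Averaging over the diamonds gives
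$$32K(\chi_{r+1}-\chi_r)+8\beta_r+\frac{\alpha}{K-1}\ge\frac12.$$
Sum over $r=1,\dots,h$, and use $\chi_1\ge0$, $\chi_{h+1}\le\alpha$ and $h/(K-1)\le2K$. We obtain $34K\alpha+8K\beta\ge K^2/2$. Hence $\alpha+\beta\ge K/68$, and (7) completes the proof. □

## 5 A cheap combination of cuts

We define a measure $\mu$ on the subsets of the active entities. Let $\delta_{ij}$ be the measure of the subsets that contain exactly one of $i$ and $j$. Then $\delta$ is a semimetric.

The measure is a weighted sum of four kinds of random subsets. Copies of a vertex always stay together. In the first three kinds, each leaf stays with its midpoint.

1. *Time cut, of weight $L_1$.* Take all vertices whose time is below a uniform threshold in $(0,L_1)$.

2. *Recursive cut, of weight $L_1$.* Mark the diamond of level 1. In each strand of each marked diamond, mark one of the $p$ diamonds of the next level, uniformly and independently. Every directed source-to-sink path then contains exactly one marked edge. Take the vertices reachable from the source by directed paths without marked edges. A skeleton edge is cut precisely when it is marked.

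3. *Strand cut, of weight $2L_r/h$ for each $r\le h$.* Take the interior of each strand of level $r$ independently with probability $1/2$. The interior consists of all vertices of the strand except its two ends.

4. *Leaf cut, of weight $2L_r/K$ for each $r\le h$.* Take each leaf of level $r$ independently with probability $1/2$.

The total weight is at most $4L_1$.

A diamond of level $r$ is marked with probability $L_r/L_1$. When it is marked, two of its midpoints are separated with probability $1/2$. The four kinds of cuts therefore give, respectively:

- **(a)** $\delta_{ij}\ge|T(i)-T(j)|$;
- **(b)** $\delta_{ij}\ge L_r/2$ if $i,j$ are leaves of level $r$ at different midpoints of the same diamond of level $r$;
- **(c)** $\delta_{ij}\ge L_r/h$ if $i,j$ are leaves attached to the interiors of different strands of level $r$;
- **(d)** $\delta_{ij}\ge L_r/K$ if $i$ is a leaf of level $r$ and $j\ne i$.

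**Lemma 3** *We have $f\cdot\delta=5L_1$.*

*Proof.* The time cut and the recursive cut each give length $\tau$ to every skeleton edge. Each therefore contributes $Nb^{-h}\tau=L_1$.

There are $b^rp^{r-1}$ strands of level $r$. The edges leaving the interior of one of them have total flow $2b^{-r}$, and each gets length $L_r/h$ from the strand cut of that level. This contributes $2L_1/h$ per level, or $2L_1$ in all.

The leaf cut of level $r$ contributes $(bp)^{r-1}L_r^2\,a_r\,L_r/K=L_1/h$. This gives $L_1$ in all. □

The next lemma says that $\delta$ spreads the leaves as a plane would. It is proved in Appendix A.

**Lemma 4** *A set of at least two leaves with $\delta$-diameter at most $\rho$ has at most $8\rho^2$ elements.*

## 6 A feasible point of small cost

Let $F$ be a set of at most $t$ entities with prescribed, distinct cells. For Theorem 1 we only need $F=\emptyset$. We construct a point of $\mathcal R_t$ using only random assignments that respect these prescriptions.

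### 6.1 Construction

The *offset* of a cell is its pair of coordinates modulo $\tau$. Let $O$ consist of the offsets of the prescribed cells and their transposes. By (3), $|O|\le2t=o(\tau^2)$.

Reserve every cell whose offset is in $O$. Fill the reserved cells not used by $F$ with idle entities outside $F$. The entities on reserved cells are *pinned*. All other entities and cells are *free*. Each $\tau\times\tau$ tile has $M=\tau^2-|O|$ free cells, so there are $n'=q^2M=(1-o(1))n$ free cells in total. The set of free cells is invariant under transposition.

For $0\le a<q$, *band $a$* is the set of free cells with first coordinate in $[a\tau,(a+1)\tau)$. By (5), one band can hold all the active entities. Define a random assignment $\pi$ as follows.

1. Draw a set $Z$ of active entities with probability $64\mu(Z)/s$. With the remaining probability, take $Z=\emptyset$. This is possible because $256L_1/s=o(1)$. Independently, draw a uniform band $a$.
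2. Place the free active entities outside $Z$ in band $a$, and those in $Z$ in band $a+q/2$ modulo $q$. Use uniformly random distinct cells.
3. Place the free idle entities uniformly on the remaining free cells.

The law of $\pi$ is invariant under cyclic shifts of the bands and under permutations of the cells within a band. Each free entity is therefore uniform on the free cells. Obtain $\pi'$ from $\pi$ by transposing the cell of every free entity. The two assignments have the same marginals, and we define $(x,D)$ by the formulas in (R1).

Let $X_i$ be the band of a free entity $i$. Let $J$ be the mean horizontal distance between two distinct cells of a band. All bands have the same offsets, so for distinct free entities
$$D_{ij}=2\,\mathbb E\big[\tau|X_i-X_j|+J\,\mathbf 1[X_i=X_j]\big].\tag{9}$$
If $J_0$ is the mean horizontal distance between two independent uniform free offsets, then
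$$J=J_0\,\frac{qM}{qM-1}=\big(\tfrac13+o(1)\big)\tau.\tag{10}$$

Two free active entities lie in different bands with probability $64\delta_{ij}/s$, and in that case $\tau|X_i-X_j|=s/2$. Hence
$$64\,\delta_{ij}\le D_{ij}\le64\,\delta_{ij}+\tau\qquad(i,j\text{ free and active}).\tag{11}$$

For the other pairs we compare $D$ with $D^0$, the expected distance matrix when all free entities are placed uniformly at random on the free cells. On distinct free entities, $D^0$ has the constant value $\bar d=(2/3+o(1))s$.

**Lemma 5** *The matrices $D$ and $D^0$ have the same row sums, and they agree on the rows of pinned entities. A pinned entity and a free entity have $D_{ij}\ge(1/2-o(1))s$. If $i\ne j$ are free and $j$ is idle, then*
$$D_{ij}\ge\bar d-\frac{2n_0s}{n'-1}=\big(\tfrac23-o(1)\big)s.$$

*Proof.* The row sums depend only on $x$, by (1), and so do the rows of pinned entities. The second claim holds because the mean distance from any cell to a uniform cell is at least $s/2$.

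For the last claim, condition on the cells of $i$ and of the free active entities. Then $j$ is uniform on the free cells other than $\pi(i)$, with at most $n_0$ further cells excluded. Its expected horizontal distance from $i$ is at least
$$\frac1{n'-1}\Big(\sum_{l\text{ free}}|\pi_1(i)-l_1|-n_0s\Big).$$
Average over $\pi(i)$ and multiply by two. □

### 6.2 Inequalities on few entities

**Lemma 6** *The point $(x,D)$ satisfies (R2) for every set $S$ with $|S|\le\tau^2/8$. The assignments $\pi^S$ can be chosen to leave all pinned entities in place.*

*Proof.* We first give distinct free offsets to the free entities of $S$. Consider two ways of doing so.

The first is a uniform injection into all the free offsets. Its mean horizontal distance is $J_0M/(M-1)$, which is at least $J$ by (10).

The second chooses one of the four quadrants of the tile, with probability proportional to its number of free offsets, and then takes a uniform injection into these offsets. Each quadrant has at least $\tau^2/8$ free offsets. The mean horizontal distance is now $(1/6+o(1))\tau\le J$.

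In both cases each entity receives a uniform free offset, and the horizontal and vertical means are equal. Some mixture of the two therefore gives distinct random offsets $\xi_i$, each uniform on the free offsets, with mean distance exactly $J$ in each coordinate.

Let $Y$ be an independent copy of the band vector $X$, and take both independently of the offsets. Place each free $i\in S$ on the cell $(\tau X_i,\tau Y_i)+\xi_i$. These cells are free and distinct, and each is uniform on the free cells. Keep the pinned entities in place and complete the assignment arbitrarily.

The expected distance between two free entities of $S$ is the right side of (9). A distance involving a pinned entity depends only on the marginals, which equal $x$. □

### 6.3 Rank and star inequalities

**Lemma 7** *The point $(x,D)$ satisfies (R3).*

*Proof.* Let $m=|S|$. The case $m\le\tau^2/8$ follows from Lemma 6.

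Suppose that $\tau^2/8<m\le n/256$, and set $\rho=4\sqrt m$. Then $\tau\le\rho\le s/4$. We claim that, for each $i$, at most $m/4$ entities $j$ satisfy $D_{ij}\le\rho$. Lemma 5 leaves three cases.

- If $i$ is free and idle, only $j=i$ qualifies.
- If $i$ is pinned, then $j$ must be pinned. There are at most $|O|(2\rho/\tau+1)^2=o(m)$ choices.
- If $i$ is free and active, then so is $j$. By (11), the qualifying entities have $\delta$-diameter at most $\rho/32$. By Lemma 4, at most $\rho^2/128=m/8$ of them are leaves. At most $\tau^2/N=o(m)$ are copies.

Thus $\sum_{j\in S}D_{ij}\ge3m\sqrt m$ for every $i\in S$. An assignment that places $S$ in a square of side $\lceil\sqrt m\rceil$ makes each of these sums at most $2m\sqrt m$. This proves both the rank and the star inequalities in this range.

Finally, let $m>n/256$. A star inequality with a pinned center holds because that row of $D$ is a row of $D^0$. If the center is free, all but $o(m)$ members of $S$ are free and idle. Lemma 5 then gives a sum of at least $(2/3-o(1))ms$. Placing the center at $(s/2,s/2)$ and the other members at random gives an expected sum of $(1/2+o(1))ms$, which is smaller.

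The rank inequalities for $m>n/256$ need a finer comparison, because they are tight at $m=n$. They are proved in Appendix B. □

## 7 The gap and branch-and-bound

By (3) and Lemmas 6 and 7, the point $(x,D)$ belongs to $\mathcal R_t$. By (6), (11) and Lemma 3, the pairs of free entities contribute at most
$$64\cdot5L_1+2L_1=322L_1\tag{12}$$
to $f\cdot D$.

*Proof of Theorem 1.* Take the thin instance and $F=\emptyset$. By (12) and Lemma 2,
$$V(RLT_3)\ge \frac{K}{68\cdot322}\,V(\mathcal R_t).$$
The result follows from (2), after scaling the flows to integers. □

*Proof of Theorem 2.* Take the thick instance and a node of depth at most $t$. Let $F$ be the set of entities restricted on the path to this node. Prescribe their cells according to any one assignment of the node. Every assignment respecting these prescriptions belongs to the node, so the point of Section 6 is feasible there.

The pinned entities outside $F$ are idle. By (3) and (4), the pairs meeting $F$ contribute at most
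$$t\cdot\frac2z\cdot2s\le\frac{4\tau}{N^2}\le L_1.$$
Together with (12), this shows that the bound of the node is at most $323L_1$. By Lemma 2 and (2), this is at most $V(RLT_3)/\gamma$ when $c$ is small enough.

A tree certifying a larger bound therefore has no terminal node of depth at most $t$. Every branching produces at least two children, so the tree has at least $2^{t+1}$ terminal nodes. □

## 8 Conclusion

On square grids, the cut cone, eigenvector cuts, rank and star inequalities, and all valid inequalities on $o(n)$ entities do not together give a constant-factor bound for the QAP. Branching on $o(n)$ entities does not repair this. These constraints allow distances to be produced by rare, long jumps. Lemma 2 rules out such solutions by applying the capacity of the grid conditionally on the cells of two entities.

The results are asymptotic, and their constants are far too large to say anything about instances of QAPLIB size. We have not determined the exact order of the gap. Nor do the results cover relaxations that add level-1 or level-2 RLT variables, or the doubly nonnegative constraints, to $\mathcal R_t$. Since level 3 detects our instances, it is natural to ask whether some fixed RLT level has a bounded gap on grids for all planar flows.

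## A Proof of Lemma 4

Let $W$ be the set of leaves. Since $|W|\ge2$, property (d) gives $\rho\ge L_h/K\ge L_h/h$. Let $r\le h$ be the smallest level with $L_r\le h\rho$.

By (d), $W$ has no leaf of level less than $r$. If $r>1$, then (c) shows that $W$ lies in a single strand of level $r-1$. In all cases, then, $W$ lies in one series of diamonds of level $r$. By (a), its times lie in an interval of length $\rho$.

We first count the leaves of level $r$. If $\rho<L_r/2$, then by (a) and (b) they all have the same midpoint. By (d), there are none unless $\rho\ge L_r/K$. So there are at most $L_r^2/K^2\le\rho^2$ of them, if any. If $\rho\ge L_r/2$, they belong to at most $\rho/L_r+1$ diamonds, and their number is at most $\rho L_r+L_r^2\le6\rho^2$.

If $r<h$, the other leaves lie in diamonds of level $r+1$. Put $L=L_{r+1}$, so that $L\le h\rho/p=\rho/(2b)$. Divide time into consecutive slots of length $L$. The times of $W$ meet at most $\rho/L+2$ slots. In our series, each slot is spanned by $b$ diamonds of level $r+1$, and each of these carries at most $2L^2$ leaves. The number of these leaves is therefore at most
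$$2b\rho L+4bL^2\le\rho^2+\rho^2/b\le2\rho^2.$$
In total, $|W|\le8\rho^2$. □

## B Rank inequalities for large sets

Let $m=|S|>n/256$. Let $w$ be the number of free entities outside $S$, and put $\theta=1-w/n'$. Then $\theta\ge1/256-o(1)$. For a matrix $A$, write $A(S)=\sum_{i,j\in S}A_{ij}$.

By Lemma 5, the symmetric matrix $\Gamma=D^0-D$ is supported on the free entities and has zero row sums. The positive entries in any of its rows sum to at most $n_0\bar d+2n_0s\le3n_0s$. Zero row sums imply that $\Gamma(S)=\Gamma(S')$, where $S'$ is the set of the $w$ free entities outside $S$. Hence
$$D(S)\ge D^0(S)-3wn_0s.$$

Define a vector $y$ on the cells as follows. It equals $\theta$ on the free cells, $1$ on the cells of the pinned members of $S$, and $0$ elsewhere. Its entries sum to $m$. Let $Q(y)=\sum_{k,l}d_{kl}y_ky_l$.

Under the uniform placement that defines $D^0$, two given free cells are both occupied by members of $S$ with probability $\theta^2-\theta(1-\theta)/(n'-1)$. So $D^0(S)=Q(y)-\theta w\bar d$, and
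$$D(S)\ge Q(y)-(1+3n_0)\,ws.\tag{13}$$

By Lemma 1, applied to a single assignment, $Q$ is concave on the hyperplane $\sum_ky_k=m$. Its minimum over the intersection of this hyperplane with the unit cube is thus attained at a 0–1 vector, as in pipage rounding [2]. That minimum is the right side of the rank inequality. It remains to find a point $y'$ of this intersection with $Q(y')\le D(S)$.

Let $A$ and $B$ be the sets of free cells in a central square and in a corner square, both of side $s/16$. Both squares are unions of tiles, so $|A|=|B|=n'/256$. The mean distance to a uniform cell is at most $9s/16$ from a cell of $A$, and at least $14s/16$ from a cell of $B$. Moreover, for every cell $k$,
$$\sum_ld_{kl}y_l=\theta\sum_ld_{kl}+o(ns).$$

Set $y'=y+\theta(1-\theta)(\mathbf 1_A-\mathbf 1_B)$. This vector lies in the unit cube and its entries sum to $m$. By concavity, and since $(1-\theta)|A|=w/256$,
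$$Q(y')\le Q(y)-2\theta(1-\theta)|A|\Big(\frac{5\theta}{16}-o(1)\Big)ns\le Q(y)-c'wns$$
for an absolute constant $c'>0$. As $n_0=o(n)$, inequality (13) gives $Q(y')\le D(S)$. □

## References

1. Adams, W.P., Johnson, T.A.: Improved linear programming-based lower bounds for the quadratic assignment problem. DIMACS Ser. Discrete Math. Theoret. Comput. Sci. 16 (1994)
2. Ageev, A.A., Sviridenko, M.I.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. 8 (2004)
3. Brinkman, B., Charikar, M.: On the impossibility of dimension reduction in $\ell_1$. J. ACM 52 (2005)
4. Caprara, A., Letchford, A.N., Salazar-González, J.J.: Decorous lower bounds for minimum linear arrangement. INFORMS J. Comput. 23 (2011)
5. Even, G., Naor, J., Rao, S., Schieber, B.: Divide-and-conquer approximation algorithms via spreading metrics. J. ACM 47 (2000)
6. Fakcharoenphol, J., Rao, S., Talwar, K.: A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci. 69 (2004)
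7. Gueye, S., Michelon, P.: A linear formulation with $O(n^2)$ variables for the quadratic assignment problem. Manuscript
8. Gupta, A., Newman, I., Rabinovich, Y., Sinclair, A.: Cuts, trees and $\ell_1$-embeddings of graphs. Combinatorica 24 (2004)
9. Gupta, A., Sidiropoulos, A.: Minimum $d$-dimensional arrangement with fixed points. arXiv:1307.6627 (2013)
10. Hahn, P.M., Zhu, Y.-R., Guignard, M., Hightower, W.L., Saltzman, M.J.: A level-3 reformulation-linearization technique-based bound for the quadratic assignment problem. INFORMS J. Comput. 24 (2012)
11. Koopmans, T.C., Beckmann, M.: Assignment problems and the location of economic activities. Econometrica 25 (1957)
12. Laakso, T.J.: Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$. Bull. London Math. Soc. 34 (2002)
13. Lee, J.R., Naor, A.: Embedding the diamond graph in $L_p$ and dimension reduction in $L_1$. Geom. Funct. Anal. 14 (2004)
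14. Lee, J.R., Raghavendra, P.: Coarse differentiation and multi-flows in planar graphs. Discrete Comput. Geom. 43 (2010)
15. Leighton, T., Rao, S.: Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. J. ACM 46 (1999)
16. Mittelmann, H., Peng, J.: Estimating bounds for quadratic assignment problems associated with Hamming and Manhattan distance matrices based on semidefinite programming. SIAM J. Optim. 20 (2010)
17. Newman, I., Rabinovich, Y.: A lower bound on the distortion of embedding planar metrics into Euclidean space. Discrete Comput. Geom. 29 (2003)
18. OpenAI: Near-square-root logarithmic integrality gaps for uniform sparsest cut. Preprint, github.com/openai/math (2026)
19. Rao, S., Richa, A.W.: New approximation techniques for some linear ordering problems. SIAM J. Comput. 34 (2004)
20. Rotter, D., Vygen, J.: $d$-dimensional arrangement revisited. Inf. Process. Lett. 113 (2013)
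21. Zhao, Q., Karisch, S.E., Rendl, F., Wolkowicz, H.: Semidefinite programming relaxations for the quadratic assignment problem. J. Comb. Optim. 2 (1998)
22. An extended doubly nonnegative bound for the quadratic assignment problem. arXiv:2612.09820 (2026)
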